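# Cluster robust instance optimality for the individual Ritz values of an adaptive block eigensolver

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence estimates for block eigensolvers can treat one Ritz value at a time and need no gaps inside the block. The optimality theory of the underlying adaptive meshes treats a cluster as a whole and requires it to be separated from the remaining spectrum. We remove both restrictions for Dirichlet diffusion eigenvalue problems with piecewise constant coefficients in two and three dimensions, discretized by Lagrange elements of fixed degree on bisection meshes. The inverse subspace iteration with block size $s$ is combined with a marking rule based on determinants. On one mesh with at most $CsN$ elements it computes $k$ Ritz values, each of which is at least as accurate as the corresponding Ritz value of *every* mesh with at most $N$ elements. We assume that $\lambda_k/\lambda_{s+1}$ is bounded away from one, that the initial block resolves this wide gap, and that $N\ge N_0$. No other gap enters $C$ or $N_0$. With an optimal multigrid solver the cost is $O(s^4N\log^2N)$. For $s=k$, the factor $s$ in the mesh size cannot be improved.

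## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded polyhedral Lipschitz open set. We consider the eigenvalue problem

$$a(u,v):=\int_\Omega A\nabla u\cdot\nabla v=\lambda\int_\Omega uv\qquad\text{for all }v\in V:=H_0^1(\Omega) \tag{1.1}$$

with eigenvalues $\lambda_1\le\lambda_2\le\cdots$. The coefficient $A$ is symmetric, is constant on each element of a macro mesh $\mathcal T_{\rm m}$, and has its eigenvalues in $[1,a_{\max}]$. A numerical method for (1.1) has to select a mesh and to solve the resulting matrix eigenvalue problem.

For the second task, the benefit of iterating with a block is well understood. Consider the inverse subspace iteration with block size $s$ for a fixed matrix pair with eigenvalues $\hat\lambda_1\le\hat\lambda_2\le\cdots$. Zhou and Neymeyr [23, Theorem 2.9] show that its Ritz values satisfy

$$\frac{\vartheta_j^{(\ell)}-\hat\lambda_j}{\hat\lambda_{s+1}-\vartheta_j^{(\ell)}}\le\left(\frac{\hat\lambda_j}{\hat\lambda_{s+1}}\right)^{2\ell}\frac{\vartheta_s^{(0)}-\hat\lambda_j}{\hat\lambda_{s+1}-\vartheta_s^{(0)}}\qquad\text{if }\vartheta_s^{(0)}<\hat\lambda_{s+1}. \tag{1.2}$$

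Preconditioned versions are given in [23, 24]. The estimate (1.2) is *individual*, since each Ritz value has its own rate. It is also *cluster robust*, since the eigenvalues between $\hat\lambda_j$ and $\hat\lambda_{s+1}$ do not occur.

The matrices in the large experiments of [23] come from adaptive meshes, and the optimality theory for such meshes has neither property. Optimal rates are known for simple eigenvalues [9], including the cost of the algebraic solver [4], for multiple eigenvalues [8], and for clusters [12, 3]. See [21] for a recent non-self-adjoint extension, and [13] for adaptive computations with preconditioned inverse iteration. For a cluster with index set $J$ and eigenfunctions $u_i$, the result of Gallistl [12] and of Bonito and Demlow [3] has the form

$$\vartheta_j(\mathcal T_\ell)-\lambda_j\le C\,(\#\mathcal T_\ell-\#\mathcal T_0)^{-2r}\sum_{i\in J}|u_i|^2_{\mathcal A_r},\qquad j\in J. \tag{1.3}$$

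Here $\mathcal A_r$ is the class of functions that can be approximated with energy error $O(N^{-r})$ on meshes with $N$ elements.

The cluster in (1.3) must be separated from the other eigenvalues, and the initial mesh must resolve this separation. Moreover, the roughest eigenfunction of the cluster determines the rate for all of its Ritz values. The a priori theory of Babuška and Osborn [1] and of Knyazev and Osborn [15] shows that these Ritz values can converge at different rates, even for one multiple eigenvalue.

Finally, (1.3) compares only rates. The stronger comparison with each competing mesh is called *instance optimality*. It was established for the two-dimensional Poisson problem by Diening, Kreuzer and Stevenson [10], and for a primal and a dual source problem in [14].

### 1.1. A new cluster robust estimate

We compare each computed Ritz value with

$$\vartheta_j^{\rm best}(N)=\min\{\vartheta_j(\mathcal T):\ \#\mathcal T\le N\},$$

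where $\mathcal T$ runs through all conforming bisection refinements of $\mathcal T_{\rm m}$, and $\vartheta_j(\mathcal T)$ is the exact $j$-th finite element eigenvalue. The minimizing mesh may be different for each $j$.

Our method performs one inexact step of the inverse subspace iteration per mesh refinement. Theorem 3.5 shows that after $L=O(\log N)$ steps the block $\mathcal X_L$ and the mesh $\mathcal T_L$ satisfy

$$\lambda_j\le\vartheta_j(\mathcal X_L)\le\vartheta_j^{\rm best}(N)\quad(j=1,\dots,k),\qquad \#\mathcal T_L\le CsN. \tag{1.4}$$

This holds for $N\ge N_0$ under a condition on the initial block. Whenever $\lambda_k/\lambda_{s+1}<1$, the condition can be met by solving the eigenvalue problem on a coarse mesh that does not depend on $N$. The distances between consecutive eigenvalues play no role, so both $k$ and $s$ may cut through a cluster or a multiple eigenvalue.

The difficulty is that the best mesh for the index $j$ may be adapted to a linear combination of eigenfunctions whose singularities cancel. This combination is unknown, and it may change with $N$. Its error can be far below the errors of all computed basis functions, so a mesh that is good for each basis function need not be good for the combination. We therefore mark elements in a way that is efficient for all vectors of the block simultaneously.

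### 1.2. Notation

**Meshes.** The macro mesh $\mathcal T_{\rm m}$ is conforming, simplicial, and satisfies the matching condition of [18]. Let $\mathbb T$ be the set of its conforming refinements by newest vertex bisection. It contains all uniform refinements. We write $\mathcal T\le\mathcal T'$ if $\mathcal T'$ refines $\mathcal T$, and put $h_K=|K|^{1/d}$. The space $V(\mathcal T)\subset V$ consists of the continuous piecewise polynomials of fixed degree $p\ge1$.

By the closure estimate [2, 18], $m$ successive requests to bisect an element, starting from $\mathcal T_{\rm m}$ and each followed by conforming closure, create at most $C_{\rm cl}m$ additional elements. A constant is called *structural* if it depends only on $d$, $p$, $a_{\max}$, $C_{\rm cl}$ and the shape regularity of $\mathbb T$.

**Reciprocal form.** As in [23], we work with the inverse operator. Let $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2=L^2(\Omega)$, and let $\|\cdot\|_a$ be the energy norm. Define $H:L^2\to V$ by $a(Hf,v)=(f,v)$ for $v\in V$. The eigenvalues of $H$ are $\mu_j=1/\lambda_j$.

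For a finite-dimensional subspace $\mathcal W\subset V$, let $H_{\mathcal W}f$ be the Galerkin approximation of $Hf$ in $\mathcal W$. Let $\vartheta_j(\mathcal W)$ be the $j$-th Ritz value of (1.1) in ascending order, with the value $\infty$ if $\dim\mathcal W<j$. The operator $H_{\mathcal W}$ is self-adjoint on $L^2$, its nonzero eigenvalues are the reciprocals of the Ritz values, and

$$(H_{\mathcal W}f,f)=(Hf,f)-\operatorname{dist}_a(Hf,\mathcal W)^2. \tag{1.5}$$

For $\mathcal W=V(\mathcal T)$ we write $H_{\mathcal T}$ and $\vartheta_j(\mathcal T)$.

The quality of a block $\mathcal X\subset V$ is measured by

$$\tau(\mathcal X)=\sup\{(Hz,z):\ z\in L^2,\ z\perp\mathcal X,\ \|z\|=1\}.$$

If $\mathcal X$ is spanned by the first $s$ eigenfunctions, then $\tau(\mathcal X)=\mu_{s+1}$. With the $L^2$-orthogonal projection $\Pi$ onto $\mathcal X$, we have

$$\|Hz\|_a\le\tau(\mathcal X)^{1/2}\|z\|\quad(z\perp\mathcal X),\qquad \|(I-\Pi)v\|\le\tau(\mathcal X)^{1/2}\operatorname{dist}_a(v,\mathcal X)\quad(v\in V). \tag{1.6}$$

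The first inequality restates the definition. For the second, put $z=(I-\Pi)v$ and use $\|z\|^2=a(Hz,v-x)$ for $x\in\mathcal X$.

### 1.3. Aim and overview

The proof of (1.4) has three parts. First, an exchange procedure for determinants gives a marked set that serves the whole block. It is a batch version of Fedorov's exchange method for D-optimal designs [11]. Second, a counting argument turns the progress of single steps into a bound for the mesh size without a logarithmic loss. It is modelled on the analysis of orthogonal matching pursuit by Zhang [22] and by Cohen, Dahmen and DeVore [7], and it uses an inequality related to the lower diamond estimate of [10]. Third, we derive auxiliary vectors from the Ritz vectors of the *competing* mesh. They reduce the eigenvalue comparison to source problems without any division by a small gap.

Section 2 contains the first two parts. Section 3 contains the third part and the main theorem. Section 4 treats individual rates and the sharpness of the factor $s$.

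## 2. Mesh refinement for a block of right-hand sides

### 2.1. Known estimates for source problems

A mesh is determined by the set of simplices that have been bisected. The union and the intersection of two such sets define $\mathcal T\vee\mathcal T'$ and $\mathcal T\wedge\mathcal T'$, respectively. Hence

$$\#(\mathcal T\vee\mathcal T')+\#(\mathcal T\wedge\mathcal T')=\#\mathcal T+\#\mathcal T'. \tag{2.1}$$

The overlay $\mathcal T\vee\mathcal T'$ is conforming [5].

The mesh $\mathcal T\wedge\mathcal T'$ is conforming as well. Each of its elements belongs to one of the two meshes and is a union of elements of the other. If $K\in\mathcal T$ and $K'\in\mathcal T'$ are two such elements, then $K\cap K'$ is a convex union of faces of $K$. It is therefore empty or a face of $K$, and by symmetry also a face of $K'$.

Fix a number $b$ of bisections which creates a vertex in the interior of a simplex and of each of its $(d-1)$-faces. For $\mathcal M\subset\mathcal T$, let $\mathcal M^+$ consist of $\mathcal M$ and its neighbors across $(d-1)$-faces. Let $\operatorname{ref}(\mathcal T,\mathcal M)$ be the coarsest mesh in $\mathbb T$ that refines $\mathcal T$ and subdivides each element of $\mathcal M^+$ by at least $b$ generations. We call $\operatorname{ref}(\mathcal T,\mathcal T)$ the *full refinement* of $\mathcal T$. For any $\mathcal T_0\in\mathbb T$ and $\mathcal T_{\ell+1}=\operatorname{ref}(\mathcal T_\ell,\mathcal M_\ell)$, the closure estimate gives

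$$\#\mathcal T_L\le C\Big(\#\mathcal T_0+\sum_{\ell<L}\#\mathcal M_\ell\Big) \tag{2.2}$$

with a structural constant $C$.

For $f\in L^2$, $v\in V(\mathcal T)$ and $\mathcal R\subset\mathcal T$, define

$$\eta_{\mathcal T}(f,v;\mathcal R)^2=\sum_{K\in\mathcal R}\Big(h_K^2\|f+\operatorname{div}A\nabla v\|_K^2+h_K\|[A\nabla v\cdot\mathbf n]\|^2_{\partial K\cap\Omega}\Big),$$

$$\operatorname{osc}_{\mathcal T}(f;\mathcal R)^2=\sum_{K\in\mathcal R}h_K^2\min_{\pi\in\mathbb P_{p-1}}\|f-\pi\|_K^2 .$$

The brackets denote jumps. The estimator is a seminorm of the pair $(f,v)$, and it dominates the oscillation on each element. We abbreviate $\eta_{\mathcal T}(f;\mathcal R)=\eta_{\mathcal T}(f,H_{\mathcal T}f;\mathcal R)$.

**Lemma 2.1.** *The following estimates hold with a structural constant $C$.*

(a) *For $v\in V(\mathcal T)$, $\ \eta_{\mathcal T}(0,v;\mathcal T)\le C\|v\|_a$.*

(b) *For $f,v\in V(\mathcal T)$, $\ \sum_{K\in\mathcal T}h_K^2\|f+\operatorname{div}A\nabla v\|_K^2\le C\|Hf-v\|_a^2$.*

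(c) *For $f\in L^2$ and $\mathcal T\le\mathcal T'$,*
$$\|Hf-H_{\mathcal T}f\|_a\le C\eta_{\mathcal T}(f;\mathcal T),\qquad \|H_{\mathcal T'}f-H_{\mathcal T}f\|_a\le C\eta_{\mathcal T}(f;\mathcal T\setminus\mathcal T').$$

(d) *For $f\in L^2$ and $\mathcal T'=\operatorname{ref}(\mathcal T,\mathcal M)$,*
$$\eta_{\mathcal T}(f;\mathcal M)^2\le C\big(\|H_{\mathcal T'}f-H_{\mathcal T}f\|_a^2+\operatorname{osc}_{\mathcal T}(f;\mathcal M^+)^2\big).$$

(e) *For $v\in V$, $\ \operatorname{dist}_a(v,V(\mathcal T))^2\le C\sum_{K\in\mathcal T}\min_{\pi\in\mathbb P_p}\|\nabla(v-\pi)\|_K^2$.*

All five estimates are known. Parts (a) and (b) are the usual inverse and bubble function estimates [20]. No oscillation occurs in (b) because the residual is a piecewise polynomial. Part (c) consists of the global and the localized upper bound [5]. Part (d) is the discrete lower bound under the interior node property [17, 16]. Part (e) is Veeser's localization theorem [19].

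We use these estimates through the total error

$$E(f,\mathcal T)=\|Hf-H_{\mathcal T}f\|_a^2+\operatorname{osc}_{\mathcal T}(f;\mathcal T)^2,\qquad \rho(\mathcal T)^2=\sup_{\|f\|=1}E(f,\mathcal T).$$

The square root of $E(f,\mathcal T)$ is a seminorm of $f$.

**Lemma 2.2.** *There is a structural constant $C_0\ge2$ such that, for all $f\in L^2$ and $\mathcal T,\mathcal T'\in\mathbb T$,*

$$0\le E(f,\mathcal T)-E(f,\mathcal T')\le C_0\,\eta_{\mathcal T}(f;\mathcal T\setminus\mathcal T')^2\qquad\text{if }\mathcal T\le\mathcal T', \tag{2.3}$$

$$\eta_{\mathcal T}(f;\mathcal M)^2\le C_0\big(E(f,\mathcal T)-E(f,\operatorname{ref}(\mathcal T,\mathcal M))\big)\qquad\text{if }\mathcal M\subset\mathcal T, \tag{2.4}$$

$$E(f,\operatorname{ref}(\mathcal T,\mathcal T))\le(1-C_0^{-2})\,E(f,\mathcal T), \tag{2.5}$$

$$E(f,\mathcal T\wedge\mathcal T')\le C_0\big(E(f,\mathcal T)+E(f,\mathcal T')\big). \tag{2.6}$$

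*Proof.* Let $\mathcal T\le\mathcal T'$. The squared Galerkin error decreases by exactly $\|H_{\mathcal T'}f-H_{\mathcal T}f\|_a^2$. The decrease of the squared oscillation lies between $(1-2^{-2/d})\operatorname{osc}_{\mathcal T}(f;\mathcal T\setminus\mathcal T')^2$ and $\operatorname{osc}_{\mathcal T}(f;\mathcal T\setminus\mathcal T')^2$. Thus (2.3) and (2.4) follow from Lemma 2.1(c) and (d).

Part (c) also gives $E(f,\mathcal T)\le C_0\eta_{\mathcal T}(f;\mathcal T)^2$. Together with (2.4) this proves (2.5).

For (2.6), apply part (e) to $Hf$ on $\mathcal T\wedge\mathcal T'$. Each element of this mesh belongs to $\mathcal T$ or to $\mathcal T'$. Its local best approximation error is bounded by the local Galerkin error on that mesh, and its oscillation is the same on that mesh. ∎

### 2.2. Determinant marking

For a block of right-hand sides, the squared indicator of an element is a quadratic form. Let therefore positive semidefinite matrices $G_K$, $K\in\mathcal T$, of a common order at most $s$ be given. Put $G(\mathcal R)=\sum_{K\in\mathcal R}G_K$ and $g=\operatorname{tr}G(\mathcal T)$.

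The marking has parameters $n\in\mathbb N$ and $\varepsilon\in(0,1)$. If $\#\mathcal T\le4sn$, it returns $\mathcal M=\mathcal T$. Otherwise, if $g=0$, it returns $\mathcal M=\emptyset$. In the remaining case it starts with any set $\mathcal M$ of $4sn$ elements and repeats the following sweep.

1. Form $Z=G(\mathcal M)+\varepsilon gI$ and the scores $w_K=\operatorname{tr}(Z^{-1}G_K)$.
2. Select the $n$ elements outside $\mathcal M$ with the largest scores, or all of them if there are fewer than $n$. Stop if the sum of their scores is at most $1$.
3. Otherwise exchange them for equally many elements of $\mathcal M$ with the smallest scores.

**Lemma 2.3.** *The procedure stops after $O(s\ln(2/\varepsilon))$ sweeps, each of which costs $O(s^2\#\mathcal T)$ operations. Its output satisfies $\#\mathcal M\le4sn$ and*

$$G(\mathcal R)\preceq\Big(2+\frac{\#\mathcal R}{n}\Big)\big(G(\mathcal M)+\varepsilon gI\big)\qquad\text{for every }\mathcal R\subset\mathcal T. \tag{2.7}$$

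*Proof.* The two special cases are trivial. In an exchange, let $B_+$ and $B_-$ be the sums of $Z^{-1/2}G_KZ^{-1/2}$ over the added and the removed elements. Then $\operatorname{tr}B_+>1$. The $4sn$ scores in $\mathcal M$ sum to at most $s$, so $\operatorname{tr}B_-\le1/4$. The determinant of $Z$ is multiplied by

$$\det(I-B_-)\det\big(I+(I-B_-)^{-1}B_+\big)\ge(1-\operatorname{tr}B_-)(1+\operatorname{tr}B_+)\ge\tfrac32 .$$

The eigenvalues of $Z$ always lie in $[\varepsilon g,(1+\varepsilon)g]$, which bounds the number of sweeps. The cost of a sweep follows by using linear-time selection.

At termination, any set $\mathcal S$ of at most $n$ unmarked elements has $\operatorname{tr}(Z^{-1}G(\mathcal S))\le1$, and hence $G(\mathcal S)\preceq Z$. Splitting $\mathcal R$ into $\mathcal R\cap\mathcal M$ and at most $\lceil\#\mathcal R/n\rceil$ such sets gives (2.7). ∎

### 2.3. A counting argument

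Suppose that a step which marks about $n$ elements gains a fraction of order $n/N$ of what a comparison mesh with $N$ elements could gain. Iterating this bound requires about $N/n$ steps for *each* halving of the error. The next lemma shows that the term $N/n$ is paid only once.

**Lemma 2.4.** *Let $f\in L^2$, $\zeta>0$, $c\in(0,1)$ and $n\in\mathbb N$. Let $\mathcal T^\star\in\mathbb T$ satisfy $E(f,\mathcal T^\star)\le\zeta/(4C_0)$. Consider successively refined meshes $\mathcal T_\ell$ and numbers $F_\ell\ge E(f,\mathcal T_\ell)$. Assume for $\ell_0\le\ell<\ell_1$ that $F_\ell>\zeta$ and that*

$$F_{\ell+1}\le\Big(1-\frac{c}{1+m/n}\Big)F_\ell \tag{2.8}$$

*whenever a mesh $\mathcal T'\ge\mathcal T_\ell$ satisfies $E(f,\mathcal T')\le F_\ell/2$ and $m:=\#\mathcal T'-\#\mathcal T_\ell\le\#\mathcal T^\star$. If $\ell_1>\ell_0$, then*

$$\ell_1-\ell_0\le C\Big(1+\ln\frac{F_{\ell_0}}{\zeta}+\frac{\#\mathcal T^\star}{n}\Big),$$

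*where $C$ depends only on $c$ and $C_0$.*

*Proof.* All step indices below lie in $[\ell_0,\ell_1)$. The choice $\mathcal T'=\mathcal T_\ell\vee\mathcal T^\star$ shows that $F_\ell$ decreases. Hence the sets

$$I_i=\{\ell:\ 2^i\zeta<F_\ell\le2^{i+1}\zeta\},\qquad 0\le i\le\log_2(F_{\ell_0}/\zeta),$$

are intervals and cover all indices.

For $i\in\mathbb Z$, put $\mathcal S_i=\mathcal T_\ell\wedge\mathcal T^\star$, where $\ell$ is the first index with $F_\ell\le2^{i+1}\zeta$. If there is no such index, put $\mathcal S_i=\mathcal T^\star$. Then $\mathcal S_i\le\mathcal S_{i-1}\le\mathcal T^\star$, and (2.6) gives

$$E(f,\mathcal S_i)\le C_02^{i+1}\zeta+\zeta/4 .$$

Let $\nu=\lceil\log_2(8C_0)\rceil$. For $\ell\in I_i$, choose $\mathcal T'=\mathcal T_\ell\vee\mathcal S_{i-\nu}$. Then $E(f,\mathcal T')\le2^i\zeta/4+\zeta/4\le F_\ell/2$. Both $\mathcal T_\ell$ and $\mathcal S_{i-\nu}$ refine $\mathcal S_i$, so (2.1) yields

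$$\#\mathcal T'-\#\mathcal T_\ell=\#\mathcal S_{i-\nu}-\#(\mathcal T_\ell\wedge\mathcal S_{i-\nu})\le\#\mathcal S_{i-\nu}-\#\mathcal S_i=:m_i\le\#\mathcal T^\star .$$

Within $I_i$, the numbers $F_\ell$ decrease by less than a factor of two. By (2.8), therefore, $\#I_i\le1+(1+m_i/n)/c$. The sum of the $m_i$ telescopes and is at most $\nu\,\#\mathcal T^\star$. Summation over $i$ completes the proof. ∎

## 3. Instance optimality of the adaptive inverse subspace iteration

### 3.1. The iteration

**Algorithm 3.1.** Given an integer $N\ge\max\{3,\#\mathcal T_{\rm m}\}$, set

$$n=\lceil N/\ln N\rceil,\qquad\varepsilon=N^{-p-2}.$$

Let $\mathcal T_0$ be the finest uniform refinement of $\mathcal T_{\rm m}$ with at most $N$ elements. Let $\mathcal X_0\subset V(\mathcal T_0)$ have dimension at most $s$. Writing $H_\ell=H_{\mathcal T_\ell}$, perform the following steps for $\ell=0,\dots,L-1$.

1. *Solve.* For an $L^2$-orthonormal basis $(x_i)$ of $\mathcal X_\ell$, compute $x_i'\in V(\mathcal T_\ell)$ with $\|x_i'-H_\ell x_i\|_a^2\le\varepsilon\|H_\ell x_i\|_a^2$. Put $\mathcal X_{\ell+1}=\operatorname{span}\{x_i'\}$.
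2. *Estimate.* For $x=\sum c_ix_i$, put $x'=\sum c_ix_i'$. Define symmetric matrices $G_K$ by $c^TG_Kc=\eta_{\mathcal T_\ell}(x,x';\{K\})^2$.
3. *Mark.* Determine $\mathcal M_\ell$ by the determinant marking with parameters $n$ and $\varepsilon$.
4. *Refine.* Put $\mathcal T_{\ell+1}=\operatorname{ref}(\mathcal T_\ell,\mathcal M_\ell)$.

The output consists of the Ritz values of $\mathcal X_L\subset V(\mathcal T_L)$.

One realization of step 1 is a step of the preconditioned inverse subspace iteration of [23] whose preconditioner consists of $O(\ln N)$ multigrid cycles.

For the rest of this section we fix $k\in\mathbb N$ and $q\in(0,1)$, and assume

$$\lambda_k\,\tau(\mathcal X_0)\le q. \tag{3.1}$$

Let $\Lambda\ge\lambda_k\operatorname{diam}(\Omega)^2$. The algorithm and the assertions are invariant under dilation, so we may assume $\operatorname{diam}(\Omega)=1$. Then

$$\|v\|\le\|v\|_a,\qquad\|Hf\|_a\le\|f\|,\qquad h_K\le1,\qquad1/\Lambda\le\mu_k\le\mu_1\le1 .$$

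**Conventions on constants.** Constants $C$ depend only on $q$ and on structural constants. The letter $\omega$ denotes a bound of the form $C'N^{-\alpha}$, which may change from line to line. Here $C'$ and $\alpha>0$ may depend in addition on $s$, $\#\mathcal T_{\rm m}$ and $\Lambda$, but on nothing else. The threshold $N_0$ has the same dependencies as $C'$ and is increased finitely many times. We always assume $N\ge N_0$ and $L\le(\ln N)^2$.

We have $\rho(\mathcal T_{\rm m})^2\le2$, and $\mathcal T_0$ has generation $\lfloor\log_2(N/\#\mathcal T_{\rm m})\rfloor$. Hence (2.5) shows that

$$\rho(\mathcal T)\le\rho(\mathcal T_0)\le\omega\qquad\text{for all }\mathcal T\ge\mathcal T_0. \tag{3.2}$$

For $x\in\mathcal X_\ell$, step 1 then gives

$$\|x'-H_\ell x\|_a^2\le s\varepsilon\|x\|^2,\qquad\|x'-Hx\|\le\delta\|x\|,\qquad\delta:=\rho(\mathcal T_0)+\sqrt{s\varepsilon}\le\omega. \tag{3.3}$$

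We put

$$\kappa=q^{1/4},\qquad\bar\tau=\kappa^3\mu_k,\qquad\sigma=\kappa^2\mu_k,\qquad\zeta=(1-\kappa)^2/4 .$$

Let $\chi$ be the spectral projection of $H$ for $[\sigma,\infty)$, and let $\Pi_\ell$ be the $L^2$-orthogonal projection onto $\mathcal X_\ell$. No gap at $\sigma$ is required.

**Lemma 3.2.** *For $0\le\ell\le L$ it holds that $\tau(\mathcal X_\ell)\le\bar\tau$. For $\ln N\le\ell\le L$, the $L^2$ operator norm $\beta_\ell=\|(I-\Pi_\ell)\chi\|$ satisfies $\beta_\ell\le\omega$.*

*Proof.* Let $z\perp\mathcal X_{\ell+1}$ with $\|z\|=1$, and put $\theta=(Hz,z)=\|Hz\|_a^2$. For $x\in\mathcal X_\ell$ we have $(Hz,x)=(z,Hx-x')$. Hence $\|\Pi_\ell Hz\|\le\delta$, and (1.6) gives

$$\theta^2\le\|Hz\|^2\le\delta^2+\tau(\mathcal X_\ell)\,\theta .$$

It follows that $\tau(\mathcal X_{\ell+1})\le\tau(\mathcal X_\ell)+\delta$. Thus $\tau(\mathcal X_\ell)\le\kappa^4\mu_k+\delta(\ln N)^2\le\bar\tau$.

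A unit vector $v$ in the range of $\chi$ has the form $v=Hf$ with $f=\chi f$ and $\|f\|\le1/\sigma$. Put $x=\Pi_\ell f$ and $z=f-x$, so that $\|z\|\le\beta_\ell/\sigma$. Using both inequalities in (1.6), we find

$$\|(I-\Pi_{\ell+1})v\|\le\|(I-\Pi_{\ell+1})Hz\|+\|Hx-x'\|\le\bar\tau\|z\|+\delta/\sigma .$$

Thus $\beta_{\ell+1}\le\kappa\beta_\ell+\delta/\sigma$. The claim follows from $\beta_0\le1$. ∎

### 3.2. Auxiliary vectors

Fix $j\le k$ and a competing mesh $\mathcal T^\circ\ge\mathcal T_0$ with $\#\mathcal T^\circ\le2N$. Put $t=1/\vartheta_j(\mathcal T^\circ)$. By (1.5) and the min-max principle, $\mu_j-\rho(\mathcal T_0)^2\le t\le\mu_j$. Therefore

$$\kappa\mu_k\le t\le1. \tag{3.4}$$

Let $\mathcal Y$ be the span of the first $j$ Ritz vectors in $V(\mathcal T^\circ)$, and define

$$S(f)=(Hf,f)-t\|f\|^2 .$$

By (1.5), $S(f)$ is the largest squared Galerkin error for which $(H_{\mathcal W}f,f)\ge t\|f\|^2$ still holds. On $\mathcal Y$, this form also controls the eigenvalue residual and the total error, as the next proof shows.

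**Lemma 3.3.** *The form $S$ is positive definite on $\mathcal Y$. There is a mesh $\mathcal T^\star$ with $\#\mathcal T^\star\le CN$ such that, for each $y\in\mathcal Y$ with $S(y)=1$, the vector $u=\chi y$ satisfies*

$$S(u)\ge1,\qquad\|Hu-tu\|\le1,\qquad\varepsilon\|u\|^2\le\omega,\qquad E(u,\mathcal T^\star)\le\frac{\zeta}{4C_0}. \tag{3.5}$$

*Proof.* Expand $y=\sum_{i\le j}c_iy_i$ in $L^2$-orthonormal Ritz vectors. Then $H_{\mathcal T^\circ}y_i=\theta_iy_i$ with $\theta_i\ge t$ and $\|y_i\|_a^2=1/\theta_i$. Put $e=\|Hy-H_{\mathcal T^\circ}y\|_a$. Galerkin orthogonality and (1.5) give

$$\|Hy-ty\|_a^2=e^2+\sum_{i\le j}c_i^2\frac{(\theta_i-t)^2}{\theta_i}\le e^2+\sum_{i\le j}c_i^2(\theta_i-t)=S(y). \tag{3.6}$$

Lemma 2.1(b), applied with $f=y$ and $v=ty$, yields

$$\sum_{K\in\mathcal T^\circ}h_K^2\|y+t\operatorname{div}A\nabla y\|_K^2\le CS(y). \tag{3.7}$$

The left-hand side dominates the squared oscillation of $y$, and $e^2\le S(y)$. Hence

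$$E(y,\mathcal T^\circ)\le CS(y). \tag{3.8}$$

Next we bound $S(y)$ from below. On $\mathbb P_p(K)$, the operator $\operatorname{div}A\nabla$ lowers the degree by two and has norm at most $Ch_K^{-2}$. A finite Neumann series shows that $(I+t\operatorname{div}A\nabla)^{-1}$ has norm at most $Ch_K^{-p}$ on this space. Thus (3.7) implies

$$\sum_{K\in\mathcal T^\circ}h_K^{2p+2}\|y\|_K^2\le CS(y).$$

Let $\Omega_h$ be the union of the elements with $h_K<h$, so that $|\Omega_h|\le2Nh^d$. Hölder's inequality, the Sobolev inequality for $y^2\in W_0^{1,1}(\Omega)$, and $\|y\|_a^2\le\|y\|^2/t$ give

$$\|y\|^2_{\Omega_h}\le|\Omega_h|^{1/d}\|y^2\|_{L^{d/(d-1)}}\le C|\Omega_h|^{1/d}\|y\|\,\|\nabla y\|\le CN^{1/d}h\,t^{-1/2}\|y\|^2 .$$

Choose $h$ so that the last bound equals $\|y\|^2/2$. The remaining elements then show that $h^{2p+2}\|y\|^2\le CS(y)$. Since $d\ge2$, we obtain

$$\|y\|^2\le Ct^{-p-1}N^{p+1}S(y). \tag{3.9}$$

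In particular, $S$ is positive definite on $\mathcal Y$.

Now let $S(y)=1$ and $u=\chi y$. We have $S(y)=S(u)+S(y-u)$, and $S(y-u)\le0$ because $\sigma<t$. This proves the first claim in (3.5). The second follows from (3.6) and $Hu-tu=\chi(Hy-ty)$. The third follows from (3.9), (3.4) and $\|u\|\le\|y\|$.

By (2.5) and (3.8), a number of full refinements of $\mathcal T^\circ$ that depends only on $q$ and on structural constants produces a mesh $\mathcal T^\star$ with $E(y,\mathcal T^\star)\le\zeta/(16C_0)$. By (2.2), $\#\mathcal T^\star\le CN$. Finally, $(t-\sigma)\|y-u\|\le\|Hy-ty\|\le1$, and $t-\sigma\ge\kappa(1-\kappa)/\Lambda$. Hence (3.2) gives $E(y-u,\mathcal T^\star)\le\omega$. The last claim follows from the triangle inequality. ∎

### 3.3. An intermediate one-step estimate

Fix a vector $u$ from Lemma 3.3, and put

$$E_\ell=E(u,\mathcal T_\ell),\qquad D_\ell=\operatorname{dist}_a(Hu,\mathcal X_\ell).$$

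The algorithm does not know $u$. Nevertheless, it refines almost as if it were solving the source problem with right-hand side $u$.

**Lemma 3.4.** *Let $\ln N\le\ell<L$. Then*

$$D_{\ell+1}\le\kappa D_\ell+E_\ell^{1/2}+\omega. \tag{3.10}$$

*Furthermore, let $\mathcal T'\ge\mathcal T_\ell$ and $m=\#\mathcal T'-\#\mathcal T_\ell$, and put*

$$\xi=\frac{c_1}{1+m/n},\qquad c_1=\min\Big\{\frac1{8C_0^2},\frac{1-\kappa}2\Big\}.$$

*Then*

$$E_{\ell+1}\le(1-\xi)E_\ell+\xi E(u,\mathcal T')+\omega\,(D_\ell^2+1). \tag{3.11}$$

*Proof.* Put $x=\Pi_\ell u$ and $z=u-x$. Then

$$tz=(I-\Pi_\ell)Hu-(I-\Pi_\ell)(Hu-tu).$$

The vector $Hu-tu$ lies in the range of $\chi$ and has norm at most one. By (1.6) and Lemma 3.2,

$$t\|z\|\le\bar\tau^{1/2}D_\ell+\omega. \tag{3.12}$$

Moreover, $\|H_\ell x-x'\|_a\le\omega$ by (3.3) and (3.5).

Since $x'\in\mathcal X_{\ell+1}$, the splitting

$$Hu-x'=(Hu-H_\ell u)+H_\ell z+(H_\ell x-x')$$

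gives $D_{\ell+1}\le E_\ell^{1/2}+\bar\tau^{1/2}\|z\|+\omega$. Inserting (3.12) and using $\bar\tau/t\le\kappa$ proves (3.10).

For $\mathcal R\subset\mathcal T_\ell$, we compare $\eta(\mathcal R)=\eta_{\mathcal T_\ell}(u;\mathcal R)$ with $\tilde\eta(\mathcal R)=\eta_{\mathcal T_\ell}(x,x';\mathcal R)$. The arguments of the seminorm differ by

$$(u,H_\ell u)-(x,x')=(z,H_\ell z)+(0,H_\ell x-x').$$

By (2.4), $\eta_{\mathcal T_\ell}(z;\mathcal T_\ell)^2\le C_0\rho(\mathcal T_0)^2\|z\|^2$. Together with Lemma 2.1(a), (3.2) and (3.12), this shows that

$$|\eta(\mathcal R)-\tilde\eta(\mathcal R)|^2\le\omega\,(D_\ell^2+1)\qquad\text{for every }\mathcal R\subset\mathcal T_\ell. \tag{3.13}$$

In the same way, (2.4) and Lemma 2.1(a) give $g=\sum_i\eta_{\mathcal T_\ell}(x_i,x_i';\mathcal T_\ell)^2\le Cs$. Hence $\varepsilon g\|x\|^2\le\omega$ by (3.5).

Now take $\mathcal R=\mathcal T_\ell\setminus\mathcal T'$, which has at most $m$ elements. Evaluating (2.7) at the coefficient vector of $x$ yields

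$$\tilde\eta(\mathcal R)^2\le2(1+m/n)\big(\tilde\eta(\mathcal M_\ell)^2+\omega\big).$$

Applying (3.13) to $\mathcal R$ and to $\mathcal M_\ell$, we get

$$\eta(\mathcal R)^2\le8(1+m/n)\big(\eta(\mathcal M_\ell)^2+\omega(D_\ell^2+1)\big).$$

By (2.3) and (2.4), it follows that

$$0\le E_\ell-E(u,\mathcal T')\le8C_0^2(1+m/n)\big(E_\ell-E_{\ell+1}+\omega(D_\ell^2+1)\big).$$

This implies (3.11). ∎

### 3.4. The multistep estimate

**Theorem 3.5.** *Consider the problem (1.1) with the meshes and finite element spaces of subsection 1.2. Let $k,s\in\mathbb N$, $q\in(0,1)$ and $\Lambda\ge\lambda_k\operatorname{diam}(\Omega)^2$. There are constants $C_1,C_2$, depending only on $q$ and on structural constants, and a threshold $N_0$, depending in addition only on $s$, $\#\mathcal T_{\rm m}$ and $\Lambda$, with the following property.*

*Let Algorithm 3.1 be run with $N\ge N_0$ and an initial block satisfying $\lambda_k\tau(\mathcal X_0)\le q$. Then:*

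(a) *If $C_1\ln N\le L\le(\ln N)^2$, the computed Ritz values satisfy*
$$\lambda_j\le\vartheta_j(\mathcal X_L)\le\vartheta_j(\mathcal T)$$
*for every $j\le k$ and every $\mathcal T\in\mathbb T$ with $\#\mathcal T\le N$.*

(b) *The choice $L=\lceil C_1\ln N\rceil$ is admissible in* (a) *and gives $\#\mathcal T_L\le C_2sN$.*

(c) *Suppose that step 1 uses an iteration which reduces the energy error by a fixed factor at cost $O(\#\mathcal T_\ell)$. Then, for $L$ as in* (b) *and given $\mathcal X_0$, the algorithm needs $O(s^4N\ln^2N)$ operations and the solution of one eigenvalue problem of order at most $s$.*

*Proof.* (a) The lower bound is the min-max principle. Given $j$ and $\mathcal T$, put $\mathcal T^\circ=\mathcal T\vee\mathcal T_0$. Then $\#\mathcal T^\circ\le2N$ and $\vartheta_j(\mathcal T^\circ)\le\vartheta_j(\mathcal T)$. Let $t$, $\mathcal Y$, $\mathcal T^\star$ and $u$ be as in subsection 3.2. We first show that $D_L\le1$. All bounds are uniform in $j$, $\mathcal T$ and $u$.

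Denote the particular bound $\omega$ in (3.11) by $\omega_1$, and put

$$\omega_2=\frac{2\omega_1}{1-\kappa},\qquad F_\ell=E_\ell+\omega_2D_\ell^2 .$$

By convexity, (3.10) implies

$$D_{\ell+1}^2\le\kappa D_\ell^2+\frac{2E_\ell}{1-\kappa}+\omega .$$

We also have $\omega_1+\kappa\omega_2=\omega_2(1+\kappa)/2\le(1-\xi)\omega_2$. Together with (3.11), this gives

$$F_{\ell+1}\le(1-\xi)F_\ell+\xi E(u,\mathcal T')+\omega\,(F_\ell+1)\qquad(\ln N\le\ell<L). \tag{3.14}$$

Suppose that $F_\ell>\zeta$, $E(u,\mathcal T')\le F_\ell/2$ and $m\le\#\mathcal T^\star$. Since $\#\mathcal T^\star/n\le C\ln N$, we have $\xi\ge1/(C\ln N)$. On the other hand, $\omega$ decays like a power of $N$. For $N\ge N_0$, the last term of (3.14) is therefore at most $\xi F_\ell/4$, and

$$F_{\ell+1}\le(1-\xi/4)F_\ell .$$

This is (2.8) with $c=c_1/4$.

At $\ell_0=\lceil\ln N\rceil$, we have $F_{\ell_0}\le(2+\omega_2)\|u\|^2\le N^{p+2}$ by (3.5). By Lemma 2.4, the inequality $F_\ell>\zeta$ can hold for at most $C\ln N$ consecutive steps starting at $\ell_0$. If $C_1$ is large enough, there is thus an index $\ell_1\le C\ln N\le L$ with $F_{\ell_1}\le\zeta$, where $C$ does not depend on $C_1$.

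The meshes are nested, so $E_\ell\le\zeta=(1-\kappa)^2/4$ for all $\ell\ge\ell_1$. Iterating (3.10) and using $D_{\ell_1}\le\|u\|\le N^{(p+2)/2}$, we obtain

$$D_L\le\kappa^{L-\ell_1}N^{(p+2)/2}+\tfrac12+\omega .$$

Choose $C_1$, in terms of $q$ and structural constants, so that the first term is at most $1/4$. Then choose $N_0$ so that $\omega\le1/4$ and $\lceil C_1\ln N\rceil\le(\ln N)^2$. This proves $D_L\le1$.

By (1.5) and (3.5),

$$(H_{\mathcal X_L}u,u)-t\|u\|^2=S(u)-D_L^2\ge0 .$$

By homogeneity, $(H_{\mathcal X_L}u,u)\ge t\|u\|^2$ for all $u\in\chi\mathcal Y$. This space has dimension $j$, because $S(\chi y)\ge S(y)>0$ for nonzero $y\in\mathcal Y$. Hence the $j$-th eigenvalue of $H_{\mathcal X_L}$ is at least $t$. Equivalently, $\vartheta_j(\mathcal X_L)\le\vartheta_j(\mathcal T^\circ)\le\vartheta_j(\mathcal T)$.

(b) By (2.2) and Lemma 2.3, $\#\mathcal T_L\le C(N+4snL)\le C_2sN$.

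(c) In each step, the linear solves cost $O(s\,\#\mathcal T_\ell\ln N)$. The orthonormalization and the matrices $G_K$ cost $O(s^2\#\mathcal T_\ell)$. The marking costs $O(s^3\#\mathcal T_\ell\ln N)$, and the refinement with the transfer of the block costs $O(s\,\#\mathcal T_{\ell+1})$. Summing over the $L$ steps and using (b) proves the claim. ∎

Multilevel solvers of the kind required in (c) are available on bisection meshes; see [6].

**Remark 3.6.** Let $\mathcal X_0$ be spanned by the first $s$ Ritz vectors of a coarse uniform mesh $\mathcal T_{\rm c}\le\mathcal T_0$. Then $(H_{\mathcal T_{\rm c}}z,z)\le\mu_{s+1}\|z\|^2$ for $z\perp\mathcal X_0$, and (1.5) gives

$$\lambda_k\tau(\mathcal X_0)\le\frac{\lambda_k}{\lambda_{s+1}}+\lambda_k\,\rho(\mathcal T_{\rm c})^2 .$$

By (2.5), the assumption (3.1) can therefore be met for every $q\in(\lambda_k/\lambda_{s+1},1)$. The required generation of $\mathcal T_{\rm c}$ depends only on $q-\lambda_k/\lambda_{s+1}$, $s$, $\Lambda$ and structural constants. Thus the only gap in Theorem 3.5 is the wide gap that also governs (1.2).

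## 4. Consequences and examples

### 4.1. Individual rates within a multiple eigenvalue

Theorem 3.5 transfers every bound for $\vartheta_j^{\rm best}(N)$ to the computed Ritz values. In particular, the distinct rates described in [1, 15] are attained adaptively, although the algorithm is not told which eigenfunctions are the smoother ones.

**Corollary 4.1.** *Let $i=1$ or $\lambda_{i-1}<\lambda_i$. Suppose that the eigenspace of $\lambda_i$ contains $m$ linearly independent functions of class $\mathcal A_r$, and that $j=i+m-1\le k$. Under the assumptions of Theorem 3.5, with $L=\lceil C_1\ln N\rceil$,*

$$\vartheta_j(\mathcal X_L)-\lambda_j=O\big((\#\mathcal T_L)^{-2r}\big)\qquad(N\to\infty).$$

*No approximation rate is assumed for any other eigenfunction.*

*Proof.* For each of the $m$ functions, take a best mesh with at most $N/(m+1)$ elements. Let $\mathcal T$ be their overlay. If $i>1$, include in the overlay a fixed mesh that ensures $2\rho(\mathcal T)^2\le\mu_{i-1}-\mu_i$. Then $\#\mathcal T\le N$ for large $N$.

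Let $f=f_1+f_2$, where $f_1$ lies in the span of the first $i-1$ eigenfunctions and $f_2$ in the span of the $m$ given functions. For $i=1$, the terms with $f_1$ are absent. By (1.5), with a constant $C_*$ independent of $N$,

$$(H_{\mathcal T}f,f)\ge\big(\mu_{i-1}-2\rho(\mathcal T)^2\big)\|f_1\|^2+\big(\mu_i-C_*N^{-2r}\big)\|f_2\|^2\ge\big(\mu_i-C_*N^{-2r}\big)\|f\|^2 .$$

These $f$ form a space of dimension $j$, so $\vartheta_j(\mathcal T)-\lambda_j=O(N^{-2r})$. Now apply Theorem 3.5(a) and (b). ∎

**Example.** The following illustration uses the standard singular expansions at a reentrant edge. It is not needed in any proof.

Let $\nu_1$ be the first Dirichlet eigenvalue of the Laplacian on the L-shaped domain. Let $\nu'>\nu_1$ be the lowest eigenvalue with an eigenfunction that is odd about the diagonal through the reentrant corner. Consider the prism of height $l$ over this domain, where

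$$\nu_1+4\pi^2/l^2=\nu'+\pi^2/l^2 .$$

This number is a multiple eigenvalue of the prism. One of its eigenfunctions has an edge singularity with exponent $2/3$, while another has exponent at least $4/3$.

For $p=3$ and shape regular meshes, the first function admits at most the rate $r=2/3$, and the second admits $r=1$. Hence (1.3) yields at best the order $N^{-4/3}$. For the first Ritz value belonging to this eigenvalue, Corollary 4.1 yields the order $N^{-2}$.

### 4.2. Sharpness of the factor $s$

Let $\Omega$ consist of $k$ squares with disjoint closures and side lengths $1.1\ge l_1>\dots>l_k\ge1$. Take $A=I$, and split each square along a diagonal, which serves as the refinement edge. Then $\lambda_j=2\pi^2/l_j^2$ for $j\le k$, and $\lambda_k/\lambda_{k+1}<1/2$. The structural constants are those of a single square. By Remark 3.6, Theorem 3.5 applies with $s=k$, $q=1/2$ and a constant $C_2$ independent of $k$.

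**Proposition 4.2.** *For this problem, let meshes $\mathcal T^N\in\mathbb T$ satisfy $\vartheta_j(\mathcal T^N)\le\vartheta_j^{\rm best}(N)$ for all $j\le k$. Then*

$$\liminf_{N\to\infty}\frac{\#\mathcal T^N}{N}\ge ck,$$

*where $c>0$ depends only on $p$.*

*Proof.* For large $N$, we have $\vartheta_j(\mathcal T^N)<\lambda_{j+1}$ for all $j\le k$. Only the lowest Ritz values of the first $j$ squares can lie below $\lambda_{j+1}$. It follows that $\vartheta_j(\mathcal T^N)$ is the lowest Ritz value of the $j$-th square.

Choose $j$ such that this square carries at most $\#\mathcal T^N/k$ elements, and let $y$ be its lowest Ritz vector. The Galerkin error $e=\|Hy-H_{\mathcal T^N}y\|_a$ is positive, since a piecewise polynomial is not an eigenfunction. Lemma 2.1(b) gives $E(y,\mathcal T^N)\le Ce^2$. By (2.5), a bounded number of full refinements of this square strictly reduces the Galerkin error of $y$. By (1.5), it strictly lowers the lowest Ritz value of the square.

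On each square $i\ne j$, use a fixed mesh whose lowest Ritz value is below $\lambda_{i+1}$. The resulting mesh has at most $C\,\#\mathcal T^N/k+O(1)$ elements, where $C$ depends only on $p$. Its $j$-th Ritz value is smaller than $\vartheta_j^{\rm best}(N)$, so it must have more than $N$ elements. ∎

## 5. Conclusion

Individual accuracy and independence of the inner gaps, which are known for block iterations on a fixed mesh, can also be obtained for the selection of the mesh. Under the assumptions of Theorem 3.5, one mesh with $O(sN)$ elements matches the best $N$-element mesh for each of the first $k$ eigenvalues. With an optimal multigrid solver, this mesh and its Ritz value approximations are computed at a cost that is linear in $N$ up to two logarithms.

The theorem is a comparison with the best meshes and does not provide a computable error bound. We have not determined numerical values for $C_1$, $C_2$ and $N_0$. The proof uses piecewise constant coefficients, refinement with interior nodes, and $O(\ln N)$ multigrid cycles per step. It remains open whether one cycle per step suffices, and whether the logarithms can be removed from the cost.
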